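\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rsup}{\mathcal{R}_{\mathrm{sup}}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Quantum and Strongly Secure\\ Symmetric Multilevel Diversity Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric multilevel diversity coding (SMDC), several sources are stored on $L$ encoders, and source $j$ must be recoverable from any $r_j$ of them. We determine the rate region of quantum SMDC, where all sources and encoder outputs are quantum, for every $L$ and all thresholds $r_j>L/2$: encoding the sources separately (\emph{superposition coding}) is optimal. We also obtain a quantum Singleton bound for unequal error protection. These results come from a study of \emph{strongly secure} SMDC, where source $j$ must stay hidden from any $t_j$ encoders even if all other sources are revealed. For classical sources, and for quantum sources with $t_j+r_j\ge L$, superposition coding achieves the entire rate region whenever the intervals $(t_j,r_j]$ are nested, and it achieves the minimum sum rate for arbitrary intervals. For classical sources with security priority ($r_\alpha=\alpha$ for $1\le\alpha\le L$, and $t_\alpha$ nondecreasing), it achieves the entire region for all source rates if and only if those gaps $\alpha-t_\alpha$ that exceed one form a unimodal sequence. In particular, it is optimal for sliding secure SMDC under strong security. The main converse rests on an inequality for submodular functions, proved by conditioning on the sources in a random order.
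\end{abstract}

\section{Introduction}
Symmetric multilevel diversity coding (SMDC) \cite{RYH}, also studied as priority encoding transmission \cite{PET}, is the basic model for storing data of unequal importance on unreliable nodes. There are $L$ encoders, and a source of level $\alpha$ must be recoverable from any $\alpha$ of them. Yeung and Zhang \cite{YZ} proved that the whole rate region is achieved by \emph{superposition coding}, in which each source has its own erasure code. Guo and Yeung \cite{GY} later described this region by explicit inequalities.

Security adds a second threshold. In ramp secret sharing \cite{Shamir,BM,Yamamoto}, one source is hidden from any $t$ encoders and recoverable from any $r$. We call $(t,r]$ the \emph{window} of the source and $r-t$ its \emph{gap}. For a single source, only the gap matters. For several sources that are jointly hidden from the same number $t$ of encoders, superposition coding remains optimal \cite{BLLLM,JML}. Guo, Tian, Liu and Yeung \cite{GTLY} gave each source its own security threshold, under \emph{weak} security, which protects each source only marginally. Guo, Guo, Xu, Li, Jin and Yeung \cite{sliding} introduced \emph{security priority}, in which sources that are harder to recover are also better hidden. They studied the sliding thresholds $t_\alpha=\max\{\alpha-s,0\}$, found the region for $(L,s)=(3,2)$, and showed that superposition coding is suboptimal for $2\le s\le L-1$.

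In both \cite{GTLY} and \cite{sliding}, the saving comes from using one source as a key for another. The protection is lost if the first source becomes known. It is therefore natural to require \emph{strong} security, under which each source stays hidden even when all the others are revealed. Is superposition coding then optimal, so that the region again depends only on the gaps?

For quantum data this question cannot be avoided. By the no-cloning principle, a quantum source that is recoverable from any $\alpha$ encoders is hidden from any $L-\alpha$ of them \cite{CGL}, and this holds in the strong sense. Quantum SMDC, with no security requirement at all, is thus a strongly secure problem with windows $(L-\alpha,\alpha]$. Its security threshold slides linearly with $\alpha$, as in \cite{sliding}, but in the opposite direction. For one source the answer is the quantum Singleton bound \cite{KL,GHW}, extended to unequal encoders by Sun and Jafar \cite[Theorem~3]{SJ}. We know of no earlier characterization for several levels.

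The converses in \cite{YZ,JML} condition on the sources in one fixed order, and pass from each window to one that extends further to the right. When one window lies strictly inside another, as in the quantum problem, neither order has this property. We use a random order instead.

Our main contributions are the following.
\begin{enumerate}
\item Under strong security, superposition coding achieves the entire rate region for every nested family of windows, and the minimum sum rate for every family. This holds for classical sources, and for quantum sources whose thresholds satisfy $t+r\ge L$.
\item We determine the rate region of quantum SMDC for all $L$. We also prove a quantum Singleton bound for unequal error protection, and find the capacity region for layered quantum transmission over a qubit erasure channel with unknown erasure probability.
\item For classical strongly secure SMDC with security priority, we characterize the thresholds for which superposition coding is optimal at all source rates. All sliding thresholds qualify. For the thresholds that do not, we give a better code in which no source serves as a key.
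\end{enumerate}
The weakly secure region of \cite{sliding} is not determined here.

Security given other secrets was considered by Blundo \emph{et al.}\ \cite{Blundo}. Tight share-size bounds for several classical ramp secrets go back to De Santis and Masucci \cite{DM}, and we claim no priority for the classical sum-rate statement, which is a by-product. Our proofs borrow two probabilistic tools: coordinated sampling by minima of random labels \cite{Broder,Cohen}, and Till\'e's elimination procedure from survey sampling \cite{Tille}. The latter plays the role of the chains of fractional covers in \cite{YZ,JML}.

Section~\ref{sec:model} formulates the problems. Section~\ref{sec:nested} treats nested windows and the sum rate, and Section~\ref{sec:quantum} gives the quantum consequences. Security priority is studied in Section~\ref{sec:priority}, and Section~\ref{sec:conclusion} concludes. Three proofs are placed in the appendices.

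\section{Problem Formulation}\label{sec:model}
Let $\cL=\{1,\dots,L\}$ index the encoders. There are $M$ sources. Source $j$ has a rate $H_j\ge0$ and integer thresholds $0\le t_j<r_j\le L$. Its window and gap are
\[
J_j=\{t_j+1,\dots,r_j\},\qquad g_j=r_j-t_j .
\]
The sources are always numbered so that $t_1\le\dots\le t_M$. For block length $n$, put $n_j=\lfloor nH_j\rfloor$. Logarithms are to base two.

\subsection{Strongly Secure SMDC}
In the classical problem, the sources $X_j$ are independent uniform strings of $n_j$ bits. The encoder outputs $W_1,\dots,W_L$ are functions of the sources and of an independent key of unrestricted size, known only to the encoders. Write $|W_i|$ for the alphabet size of $W_i$, and $X_{-j}$ for the sources other than $X_j$.

A tuple $(R_1,\dots,R_L)$ is \emph{admissible} if, for every $\epsilon>0$ and all large $n$, some code satisfies the following for all $i$ and $j$.
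\begin{enumerate}
\item[(a)] Rate: $\log|W_i|\le n(R_i+\epsilon)$.
\item[(b)] Reconstruction: for every $\cU\subseteq\cL$ with $|\cU|=r_j$, a decoder recovers $X_j$ from $W_\cU$ with probability at least $1-\epsilon$.
\item[(c)] Strong security: $I(X_j;W_\cA,X_{-j})\le n\epsilon$ for every $\cA\subseteq\cL$ with $|\cA|=t_j$.
\end{enumerate}
The set of admissible tuples is denoted by $\cR$. The weak security of \cite{GTLY,sliding} omits $X_{-j}$ from (c). Our codes for $\cR$ have zero error and zero leakage, so the results on $\cR$ also hold if (b) and (c) are required exactly.

\subsection{Quantum SMDC}\label{sec:qmodel}
In the quantum problem, $X_j$ consists of $n_j$ qubits, maximally entangled with a reference system $\bar X_j$. A code is a quantum channel from $X_1\cdots X_M$ to $W_1\cdots W_L$, and $|W_i|$ is the dimension of $W_i$. No entanglement is shared with the decoders. In (b), the success probability is replaced by the entanglement fidelity. In (c), the sources are replaced by their references. We again write $\cR$ for the admissible region.

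If a decoder acting on $W_\cU$ has entanglement fidelity $F$, then
\begin{equation}\label{eq:fano}
I(\bar X_j;W_\cU)\ge 2Fn_j-1 .
\end{equation}
Indeed, the reference and the decoder output pass the test for the maximally entangled state with probability $F$. The product of their marginals passes it with probability $4^{-n_j}$. Data processing for relative entropy gives \eqref{eq:fano}. Moreover, weak monotonicity of the von Neumann entropy gives
\begin{equation}\label{eq:noclone}
I(\bar X_j;W_\cU)+I(\bar X_j;W_{\cL\setminus\cU},\bar X_{-j})\le 2n_j .
\end{equation}
By \eqref{eq:fano} and \eqref{eq:noclone}, condition (b) implies (c) for $t_j=L-r_j$, up to a rescaling of $\epsilon$. We therefore \emph{always assume $t_j+r_j\ge L$ in the quantum problem}. The same inequalities show that a source of positive rate needs $r_j>L/2$.

\subsection{Ramp Secret Sharing and Superposition Coding}
As in \cite{sliding}, let $\cR(L,g,H)$ be the set of nonnegative $L$-tuples in which any $g$ entries sum to at least $H$. The superposition region is the Minkowski sum
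\begin{equation}
\Rsup=\sum_{j=1}^M\cR(L,g_j,H_j).
\end{equation}
The next lemma collects standard constructions \cite{Yamamoto,BLLLM,CGL,Ogawa,SJ}, which are recalled in Appendix~\ref{app:ach}.

\begin{lemma}\label{lem:ach}
In both the classical and the quantum problem, $\Rsup\subseteq\cR$.
\end{lemma}

Given positive weights $\lambda=(\lambda_1,\dots,\lambda_L)$ and $1\le g\le L$, let $f_g$ be the largest positive number such that
\begin{equation}\label{eq:f}
\sum_{i\in\cL}\min\{1,\lambda_i/f_g\}=g .
\end{equation}
These numbers exist by continuity, and $\sum_i\lambda_i=f_1>f_2>\dots>f_L=\min_i\lambda_i$. They are the coefficients used in \cite{YZ,GY} to describe the supporting hyperplanes of the SMDC region.

\subsection{A Common Form of the Converse}
Let $\Omega=\cL\cup\{x_1,\dots,x_M\}$. Given a code, let $i\in\cL$ stand for $W_i$, and let $x_j$ stand for $X_j$ (classical) or $\bar X_j$ (quantum). Joint entropy is then a submodular function $h$ on the subsets of $\Omega$, with $h(\emptyset)=0$. In the quantum case this is strong subadditivity \cite{LR}. For any such function and disjoint sets $A,B,C$, put
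\[
I(A;B|C)=h(A,C)+h(B,C)-h(A,B,C)-h(C)\ge0,
\]
where commas denote unions. We use only this nonnegativity and the chain rule. In particular, $h$ need not be monotone.

Write $x_{<j}=\{x_1,\dots,x_{j-1}\}$ and define
\[
c_i=I(i;\Omega\setminus\{i\}),\qquad m_j=I(x_j;\Omega\setminus\{x_j\}).
\]
Let $\delta$ be the largest of the numbers $m_j-I(x_j;\cU)$ and $I(x_j;\cA,x_{<j})$, over all $j$ and all $\cU,\cA\subseteq\cL$ with $|\cU|=r_j$ and $|\cA|=t_j$.

Put $\nu=1$ in the classical problem and $\nu=2$ in the quantum problem. Then $c_i\le\nu\log|W_i|$. By Fano's inequality or \eqref{eq:fano}, we also have $\nu(1-\epsilon)n_j-1\le I(x_j;\cU)\le m_j\le\nu n_j$ when $|\cU|=r_j$. Hence every admissible tuple has a sequence of codes with
\begin{equation}\label{eq:limit}
\limsup c_i/n\le\nu R_i,\qquad m_j/n\to\nu H_j,\qquad \delta/n\to0 .
\end{equation}

\begin{lemma}\label{lem:crit}
Fix the thresholds. Suppose that, for all positive $\lambda$ and all submodular $h$ with $h(\emptyset)=0$,
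\begin{equation}\label{eq:goal}
\sum_{i\in\cL}\lambda_ic_i\ge\sum_{j=1}^M f_{g_j}\big(m_j-(M+1)\delta\big).
\end{equation}
Then $\cR=\Rsup$ in both problems.
\end{lemma}

\begin{proof}
By \eqref{eq:limit}, every $R\in\cR$ satisfies $\lambda\cdot R\ge\sum_jf_{g_j}H_j$ for all positive $\lambda$.

Fix $g$ and let $K=\{i:\lambda_i>f_g\}$. Since $f_g\ge\min_i\lambda_i$, we have $K\ne\cL$. By \eqref{eq:f}, $\sum_{i\notin K}\lambda_i=(g-|K|)f_g$, so $|K|<g$. The tuple that is zero on $K$ and equals $H/(g-|K|)$ elsewhere lies in $\cR(L,g,H)$, and its inner product with $\lambda$ is $f_gH$. Therefore
\[
\lambda\cdot R\ge\min_{R'\in\Rsup}\lambda\cdot R'\quad\text{for all positive }\lambda .
\]
The set $\Rsup$ is an upward-closed polyhedron in the nonnegative orthant. A point outside it is strictly separated from it by some nonnegative $\lambda$, and remains so when all weights are increased slightly. Thus $R\in\Rsup$. Lemma~\ref{lem:ach} gives the reverse inclusion.
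\end{proof}

\section{Strongly Secure SMDC with Nested Windows}\label{sec:nested}
The windows are \emph{nested} if, of any two, one contains the other. This is the case when a source that is easier to recover is always at least as well hidden. The problems of \cite{YZ} and \cite{JML} are the cases $t_j=0$ and $t_1=\dots=t_M$.

\begin{theorem}\label{thm:nested}
If the windows are nested, then $\cR=\Rsup$, both for classical sources and for quantum sources with $t_j+r_j\ge L$.
\end{theorem}

We first prove an inequality for arbitrary windows, in terms of a random ordering of the encoders. We then construct an ordering that makes it tight for nested windows.

\subsection{A Subset Entropy Inequality}
Let $\sigma(1),\dots,\sigma(L)$ be a random ordering of $\cL$, and put $\Sigma_k=\{\sigma(1),\dots,\sigma(k)\}$. Give position $k$ a weight $\eta_k>0$, and write $\eta(J)=\sum_{k\in J}\eta_k$. We call $\sigma$ \emph{$(\lambda,\eta)$-regular} if, for each encoder $i$, there is a random chain
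\[
C_{i,1}\subset\dots\subset C_{i,L}=\cL\setminus\{i\},\qquad |C_{i,k}|=k-1,
\]
such that, for all $k$ and all sets $C$,
\begin{equation}\label{eq:regular}
\Pr\{\sigma(k)=i,\ \Sigma_{k-1}=C\}\le\lambda_i\eta_k\Pr\{C_{i,k}=C\}.
\end{equation}
Define the average reconstruction loss and the average leakage by
\[
e_j=m_j-\E\, I(x_j;\Sigma_{r_j}),\qquad \ell_j=\E\, I(x_j;\Sigma_{t_j},x_{<j}).
\]
Both lie in $[0,\delta]$. Here and below, expectations are over the random sets, with $h$ fixed.

\begin{lemma}\label{lem:main}
For arbitrary windows, every submodular $h$ with $h(\emptyset)=0$, and every $(\lambda,\eta)$-regular $\sigma$,
\begin{equation}\label{eq:main}
\sum_{i\in\cL}\lambda_ic_i\ \ge\ \sum_{j=1}^M\frac1{\eta(J_j)}\Big(m_j-\ell_j-\sum_{j'\ge j}e_{j'}\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a random order of the sources.}
Let $\xi_1,\dots,\xi_L$ be independent exponential random variables with rates $\eta_1,\dots,\eta_L$, independent of $\sigma$ and of the chains. Almost surely they are distinct. Let $\kappa_j$ be the position in $J_j$ at which $\xi$ is smallest. We claim that
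\begin{equation}\label{eq:order}
\text{for } a<b:\qquad \kappa_a\le\kappa_b\iff\kappa_a\le r_b .
\end{equation}
The forward implication holds because $\kappa_b\le r_b$. For the other one, suppose that $\kappa_b<\kappa_a\le r_b$. Then
\[
t_a\le t_b<\kappa_b<\kappa_a\le\min\{r_a,r_b\}.
\]
So both positions lie in both windows, and each has a smaller value of $\xi$ than the other. This is impossible, which proves \eqref{eq:order}.

List the sources by increasing $\kappa_j$, breaking ties by increasing $j$. By \eqref{eq:order}, the set of sources listed before $x_j$ is $S_j\cup D_j(\kappa_j)$, where
\[
S_j=\{x_a:a<j,\ \kappa_a\le r_j\},\qquad D_j(k)=\{x_b:b>j,\ r_b<k\}.
\]

\emph{Step 2: $S_j$ is independent of $\kappa_j$.}
For independent exponential variables, the position of the minimum is independent of its value, and $\Pr\{\kappa_j=k\}=\eta_k/\eta(J_j)$ for $k\in J_j$. It therefore suffices to show that $S_j$ is determined by $\min_{k\in J_j}\xi_k$ and $(\xi_k)_{k\notin J_j}$.

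Let $a<j$. If $r_a\le r_j$, then $x_a\in S_j$ always. Otherwise, $x_a\in S_j$ exactly when
\[
\min_{t_a<k\le r_j}\xi_k<\min_{r_j<k\le r_a}\xi_k .
\]
The first range contains $J_j$ and the second is disjoint from $J_j$, as required.

\emph{Step 3: the chain rule for one encoder.}
Fix $i$. Order the other encoders along the chain of $i$. Insert each $x_j$ immediately after the set $C_{i,\kappa_j}$, with ties broken as in Step~1. Expand $c_i$ by the chain rule in this order, and discard the terms belonging to encoders. This gives
\[
c_i\ge\sum_j I\big(i;x_j\,\big|\,C_{i,\kappa_j},S_j,D_j(\kappa_j)\big).
\]
Take expectations using Step~2, multiply by $\lambda_i$, and sum over $i$:
\begin{align}
\sum_i\lambda_ic_i
&\ge\sum_j\frac1{\eta(J_j)}\sum_{k\in J_j}\sum_i\lambda_i\eta_k\,\E\, I\big(i;x_j\,\big|\,C_{i,k},S_j,D_j(k)\big)\nonumber\\
&\ge\sum_j\frac1{\eta(J_j)}\,\E\sum_{k\in J_j}I\big(\sigma(k);x_j\,\big|\,\Sigma_{k-1},S_j,D_j(k)\big).\label{eq:step3}
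\end{align}
The second inequality follows from \eqref{eq:regular}, since all the terms are nonnegative and $S_j$ is independent of $\sigma$ and of the chains.

\emph{Step 4: the chain rule for one source.}
Fix $j$, $\sigma$ and $S_j$. Expand $I(x_j;\Sigma_{r_j},S_j,D_j(r_j))$ as follows. Begin with $\Sigma_{t_j}\cup S_j$. Then add $\sigma(t_j+1),\dots,\sigma(r_j)$ in turn, inserting each $x_b\in D_j(r_j)$ between $\sigma(r_b)$ and $\sigma(r_b+1)$. This is possible because $t_j\le t_b<r_b<r_j$.

The first term is at most $I(x_j;\Sigma_{t_j},x_{<j})$. The encoder terms are exactly those of the inner sum in \eqref{eq:step3}. The term of $x_b$ is $I(x_j;x_b|G)$ for a set $G\supseteq\Sigma_{r_b}$, and
\[
I(x_j;x_b|G)\le m_b-I(x_b;G)\le m_b-I(x_b;\Sigma_{r_b}).
\]
The whole expansion is at least $I(x_j;\Sigma_{r_j})$. Hence the expected inner sum in \eqref{eq:step3} is at least $(m_j-e_j)-\ell_j-\sum_{b>j}e_b$, which proves \eqref{eq:main}.
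\end{proof}

\subsection{A Random Elimination of the Encoders}\label{sec:tille}
Fix positive weights $\lambda$. Put $\pi_i^g=\min\{1,\lambda_i/f_g\}$ for $0\le g\le L$, with the convention $1/f_0=0$. Then $\pi_i^g$ is nondecreasing in $g$, $\pi_i^L=1$, and $\sum_i\pi_i^g=g$.

Following Till\'e \cite{Tille}, we remove the encoders one at a time. Start with $V_L=\cL$. For $g=L,\dots,1$, choose $v_g\in V_g$ according to
\begin{equation}\label{eq:remove}
\Pr\{v_g=i\mid v_L,\dots,v_{g+1}\}=1-\pi_i^{g-1}/\pi_i^g,\qquad i\in V_g,
\end{equation}
and put $V_{g-1}=V_g\setminus\{v_g\}$. Write $\Pr_i$ and $\E_i$ for probability and expectation given $v_1=i$, that is, given that $i$ is removed last.

\begin{lemma}\label{lem:tille}
The procedure is well defined. For every function $\phi$ of $(v_L,\dots,v_{g+1})$,
\begin{align}
\E\big[\phi\,\mathbf 1\{i\in V_g\}\big]&=\pi_i^g\,\E_i\phi,\label{eq:t1}\\
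\E\big[\phi\,\mathbf 1\{v_g=i\}\big]&=(\pi_i^g-\pi_i^{g-1})\,\E_i\phi.\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
Let $K_g=\{i:\pi_i^g=1\}$, and assume inductively that $K_g\subseteq V_g$. For every $i\notin K_g$, the ratio $\pi_i^{g-1}/\pi_i^g$ equals $\rho=f_g/f_{g-1}$. Also $|V_g\setminus K_g|=g-|K_g|=\sum_{i\notin K_g}\pi_i^g$. Hence
\[
\sum_{i\in V_g}\frac{\pi_i^{g-1}}{\pi_i^g}=\sum_{i\in K_g}\pi_i^{g-1}+\rho\sum_{i\notin K_g}\pi_i^g=\sum_{i\in\cL}\pi_i^{g-1}=g-1 .
\]
So the probabilities in \eqref{eq:remove} sum to one. They vanish on $K_{g-1}\subseteq K_g$, and thus $K_{g-1}\subseteq V_{g-1}$.

Given any history $(v_L,\dots,v_{g+1})$ with $i\in V_g$, the survival probabilities telescope, so $v_1=i$ has conditional probability $\pi_i^1/\pi_i^g$. Taking $g=L$ gives $\Pr\{v_1=i\}=\pi_i^1>0$. For general $g$ we get
\[
\pi_i^1\,\E_i\phi=\E\big[\phi\,\mathbf 1\{v_1=i\}\big]=\frac{\pi_i^1}{\pi_i^g}\,\E\big[\phi\,\mathbf 1\{i\in V_g\}\big],
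\]
which is \eqref{eq:t1}. Multiplying \eqref{eq:t1} by the probability in \eqref{eq:remove} gives \eqref{eq:t2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}}
Since the windows are nested, they belong to a chain of integer intervals
\[
\emptyset=T_0\subset T_1\subset\dots\subset T_L=\{1,\dots,L\},\qquad |T_g|=g,
\]
and $J_j=T_{g_j}$. Let $k_g$ be the single point of $T_g\setminus T_{g-1}$. It is an endpoint of $T_g$. Fill the positions from the outside inwards, by setting
\[
\sigma(k_g)=v_g,\qquad \eta_{k_g}=\frac1{f_g}-\frac1{f_{g-1}}>0 .
\]
Then $\eta(J_j)=1/f_{g_j}$. Since $y\mapsto\min\{1,\lambda_iy\}$ has slope at most $\lambda_i$, we also have
\begin{equation}\label{eq:lip}
\pi_i^g-\pi_i^{g-1}\le\lambda_i\eta_{k_g}.
\end{equation}

We show that $\sigma$ is $(\lambda,\eta)$-regular. To define the chain of $i$, draw $\sigma$ from $\Pr_i$, delete $i$, and let $C_{i,k}$ be the set of the first $k-1$ remaining encoders.

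Fix $k=k_g$, and let $P$ be the set of encoders that $\sigma$ places to the left of $T_g$. Put $B=P$ if $k$ is the left endpoint of $T_g$, and $B=(P\cup V_g)\setminus\{i\}$ otherwise. In both cases $B$ is a function of $(v_L,\dots,v_{g+1})$. The encoders in $V_g$ occupy the positions in $T_g$. Therefore $\Sigma_{k-1}=B$ on the event $\{v_g=i\}$, and $C_{i,k}=B$ on the event $\{v_1=i\}$. Applying \eqref{eq:t2} to $\phi=\mathbf 1\{B=C\}$ gives
\[
\Pr\{\sigma(k)=i,\ \Sigma_{k-1}=C\}=(\pi_i^g-\pi_i^{g-1})\,{\Pr}_i\{C_{i,k}=C\}.
\]
Together with \eqref{eq:lip}, this proves \eqref{eq:regular}.

Lemma~\ref{lem:main} now gives \eqref{eq:goal}, and Lemma~\ref{lem:crit} completes the proof. \hfill$\square$

\subsection{The Minimum Sum Rate for Arbitrary Windows}
\begin{theorem}\label{thm:sum}
For arbitrary windows, the minimum of $R_1+\dots+R_L$ over $\cR$ is $L\sum_jH_j/g_j$, and superposition coding achieves it. This holds for classical sources, and for quantum sources with $t_j+r_j\ge L$.
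\end{theorem}

\begin{proof}
The tuple with all entries equal to $\sum_jH_j/g_j$ lies in $\Rsup$. For the converse, take $\sigma$ and the chains uniformly at random, with $\lambda_i=1$ and $\eta_k=1/L$. Then \eqref{eq:regular} holds with equality, and Lemma~\ref{lem:main} reads
\begin{equation}\label{eq:sum}
\frac1L\sum_{i\in\cL}c_i\ge\sum_j\frac1{g_j}\Big(m_j-\ell_j-\sum_{j'\ge j}e_{j'}\Big).
\end{equation}
Now apply \eqref{eq:limit}.
\end{proof}

\section{Quantum SMDC}\label{sec:quantum}
For each integer $\alpha$ with $L/2<\alpha\le L$, consider a quantum source of rate $H_\alpha$ that must be recoverable from any $\alpha$ encoders. No security is required.

\begin{theorem}\label{thm:quantum}
The rate region of quantum SMDC is
\[
\sum_{L/2<\alpha\le L}\cR(L,\,2\alpha-L,\,H_\alpha).
\]
It is achieved with exact recovery by superposition coding.
\end{theorem}

\begin{proof}
By Section~\ref{sec:qmodel}, the region is unchanged if we impose strong security against $L-\alpha$ encoders on the source of level $\alpha$. The windows $(L-\alpha,\alpha]$ are nested and have gaps $2\alpha-L$. After numbering the sources by decreasing $\alpha$, Theorem~\ref{thm:nested} applies.
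\end{proof}

Thus the quantum region is the classical SMDC region in which each level $\alpha$ is replaced by $2\alpha-L$. The explicit inequalities of \cite{GY} therefore describe it as well.

Because \eqref{eq:sum} holds for every single code, it also gives a bound at finite length. The case $M=1$ is the quantum Singleton bound.

\begin{corollary}
Let $M$ logical systems be encoded jointly into $L$ qudits of dimension $q$. Suppose that system $j$ consists of $a_j$ such qudits and can be recovered exactly after the erasure of any $d_j-1$ physical qudits, where $0\le 2(d_j-1)<L$. Then
\[
\sum_{j=1}^M\frac{a_j}{L-2d_j+2}\le1 .
\]
\end{corollary}

\begin{proof}
Number the systems by increasing $d_j$, and entangle each maximally with a reference. Take $t_j=d_j-1$ and $r_j=L-t_j$. Exact recovery gives $m_j=2a_j\log q$ and $e_j=0$. Weak monotonicity, as in \eqref{eq:noclone}, gives $\ell_j=0$. Since $c_i\le2\log q$, the bound follows from \eqref{eq:sum}.
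\end{proof}

The number of error terms in \eqref{eq:sum} does not grow with $L$. This allows us to treat the quantum form of priority encoding transmission. A sender encodes $M$ quantum sources into $L$ uses of a qubit erasure channel, with no feedback or other assistance, and does not know the erasure probability. Source $j$ has $\lfloor LQ_j\rfloor$ qubits. When the erasure probability is $p_j$, it must be recovered with entanglement fidelity tending to one as $L\to\infty$. The capacity region is the closure of the set of such tuples $(Q_1,\dots,Q_M)$.

\begin{corollary}\label{cor:channel}
For $0<p_1\le\dots\le p_M<1/2$, the capacity region consists of the nonnegative tuples with $\sum_jQ_j/(1-2p_j)\le1$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:channel}.
\end{proof}

\begin{remark}\label{rem:hybrid}
Theorem~\ref{thm:quantum} needs all the sources to be quantum. Let $L=4$, and suppose that any three encoders must recover one qutrit and two classical trits. The space of three qutrits is the orthogonal sum of the nine syndrome spaces of the $[[3,1,2]]_3$ code \cite{CGL}, and each of them corrects one erasure. Store the qutrit on encoders $1,2,3$, in the syndrome space named by the two trits. Store a copy of the trits on encoder~$4$. Any three encoders can find the syndrome and then decode. The first three encoders hold $3$ qutrits in total, whereas separate coding needs $2+\frac32$. For single-level hybrid codes on encoders of equal size, see \cite{MW}.
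\end{remark}

\section{Strongly Secure SMDC with Security Priority}\label{sec:priority}
We now turn to the ordering proposed in \cite{sliding}, in which both $t_j$ and $r_j$ are nondecreasing in $j$. Say that the gaps have a \emph{valley} if
\[
2\le g_b<\min\{g_a,g_c\}\quad\text{for some } a<b<c .
\]
There is no valley exactly when the gaps that exceed one form a unimodal sequence, first nondecreasing and then nonincreasing.

\subsection{Optimality of Superposition Coding}
\begin{theorem}\label{thm:unimodal}
If $t_j$ and $r_j$ are nondecreasing and the gaps have no valley, then $\cR=\Rsup$, both for classical sources and for quantum sources with $t_j+r_j\ge L$.
\end{theorem}

\begin{proof}
For disjoint $P,V\subseteq\cL$ with $|P|=t_j$ and $|V|=g_j$, we have
\begin{equation}\label{eq:window}
I(V;x_j|P,x_{<j})\ge I(x_j;P,V)-I(x_j;P,x_{<j})\ge m_j-2\delta .
\end{equation}
Fix $\lambda$ and run the procedure of Section~\ref{sec:tille}. Call source $j$ \emph{wide} if $g_j\ge2$. Let $j^*$ be a source with the largest gap, and call this gap $G$. For $0\le z\le L-G$, let $O_z=\cL\setminus V_{L-z}$ be the set of the first $z$ encoders removed. For wide $j$, put
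\[
P_j=\begin{cases}O_{t_j},& j\le j^*,\\ O_{r_j-G}\cup(V_G\setminus V_{g_j}),& j\ge j^*.\end{cases}
\]
The two formulas agree at $j^*$, and the subscripts of $O$ lie in $[0,L-G]$ because the thresholds are nondecreasing. The set $P_j$ has $t_j$ elements, is disjoint from $V_{g_j}$, and is a function of $(v_L,\dots,v_{g_j+1})$. For $i\in V_{g_j}$, put
\[
B_{i,j}=P_j\cup\{i'\in V_{g_j}:i'<i\}.
\]

Condition on $v_1=i$. Then $B_{i,j}$ is defined for all wide $j$, does not contain $i$, and has between $t_j$ and $r_j-1$ elements. These sets increase with $j$. For $j\le j^*$, this is because $t_j$ and $g_j$ are nondecreasing along the wide sources. For $j\ge j^*$, it is because
\[
B_{i,j}=O_{r_j-G}\cup\big(V_G\setminus\{i'\in V_{g_j}:i'\ge i\}\big),
\]
where $r_j$ is nondecreasing and $g_j$ is nonincreasing.

Extend these sets to a maximal chain of subsets of $\cL\setminus\{i\}$. For a source with $g_j=1$, let $B_{i,j}$ be the member of this chain of size $t_j=r_j-1$. Since both thresholds are nondecreasing, so are the sizes of all the $B_{i,j}$. Thus $B_{i,1}\subseteq\dots\subseteq B_{i,M}$, and the chain rule gives
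\[
\sum_i\lambda_ic_i\ge\sum_j\sum_i\lambda_i\,\E_i\,I(i;x_j|B_{i,j},x_{<j}).
\]
If $g_j=1$, the inner sum is at least $f_1(m_j-2\delta)$ by \eqref{eq:window}. If $j$ is wide, use $\lambda_i\ge f_{g_j}\pi_i^{g_j}$ and \eqref{eq:t1}. The inner sum is then at least
\[
f_{g_j}\,\E\sum_{i\in V_{g_j}}I(i;x_j|B_{i,j},x_{<j})=f_{g_j}\,\E\, I(V_{g_j};x_j|P_j,x_{<j})\ge f_{g_j}(m_j-2\delta).
\]
This proves \eqref{eq:goal}, and Lemma~\ref{lem:crit} applies.
\end{proof}

The sliding thresholds $r_\alpha=\alpha$ and $t_\alpha=\max\{\alpha-s,0\}$ have the nondecreasing gaps $\min\{\alpha,s\}$. This gives the following.

\begin{corollary}
Under strong security, superposition coding achieves the entire rate region of the classical $(L,s)$ sliding secure SMDC problem for all $1\le s\le L$.
\end{corollary}

\begin{remark}
The proof also measures the price of the savings in \cite{sliding}. Consider codes for the sliding thresholds that satisfy (a) and (b) with $\epsilon\to0$, and for which $\max_{|\cA|=t_\alpha}I(X_\alpha;W_\cA|X_1,\dots,X_{\alpha-1})/n$ tends to $\Delta_\alpha$. Keeping the middle expression in \eqref{eq:window} shows that their rate tuple lies in the superposition region for the source rates $H_\alpha-\Delta_\alpha$. For example, the symmetric code of \cite{sliding} for $(L,s)=(3,2)$, $H_1=0$ and $H_2<\frac23H_3$ has $\Delta_3=\frac12H_2$. Its rate $\frac14H_2+\frac12H_3$ equals the resulting lower bound $\frac12(H_2+H_3-\Delta_3)$.
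\end{remark}

\subsection{A Necessary and Sufficient Condition}
Any two windows are covered by Theorem~\ref{thm:nested} or Theorem~\ref{thm:unimodal}, so superposition coding is always optimal for two sources. For three sources it can fail.

\begin{example}
Let $L=4$, with windows $(0,3]$, $(1,3]$ and $(1,4]$. Let each source be one symbol of a finite field, let $Z$ be a uniform key, and let $y_1,y_2,y_3$ be distinct field elements. Put
\[
W_i=(X_3+Z)+X_2y_i+X_1y_i^2\quad(i=1,2,3),\qquad W_4=(X_1,Z).
\]
Any three outputs determine $X_1$ and $X_2$, and all four determine $X_3$. The distribution of a single output does not depend on $(X_2,X_3)$. The code has $R_1+R_2+R_3=3$ symbols, while superposition coding needs $1+\frac32+1$.
\end{example}

Here one key protects two sources, and the copy of $X_1$ on encoder~$4$ acts as a parity symbol for $X_2$. Appendix~\ref{app:code} extends this code as follows.

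\begin{lemma}\label{lem:code}
Let three classical sources have gaps $(w,w-1,w)$ with $w\ge3$, and let $t_1<t_2\le t_3$. For the source rates $(1,w-2,1)$, we have $\Rsup\subsetneq\cR$.
\end{lemma}

\begin{theorem}
Consider classical strongly secure SMDC with $L$ sources, $r_\alpha=\alpha$, and $t_1\le\dots\le t_L$. Then $\cR=\Rsup$ for all source rates if and only if the gaps $g_\alpha=\alpha-t_\alpha$ have no valley.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:unimodal}. Suppose that $a<b<c$ is a valley, and put $w=g_b+1\ge3$. We have $g_1=1$ and $g_{\alpha+1}\le g_\alpha+1$, so the gaps cannot skip a value when they rise. Hence $g_{a'}=g_{c'}=w$ for some $a'\le a$ and some $c'$ with $b<c'\le c$. Moreover,
\[
t_{a'}=a'-w<b-w+1=t_b\le t_{c'} .
\]
Give all other sources rate zero, and apply Lemma~\ref{lem:code} to the sources $a'$, $b$ and $c'$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
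We have determined the rate region of strongly secure SMDC for nested windows, and with it the rate region of quantum SMDC. In both cases only the gaps matter and superposition coding is optimal. For classical strongly secure SMDC with one source at each level and security priority, a valley in the gaps is the only obstruction to this conclusion.

We leave open the strongly secure region for general windows, and the region for a mixture of classical and quantum sources. Lemma~\ref{lem:code} and Remark~\ref{rem:hybrid} show that both require joint coding.

\appendices
\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
The sources are encoded independently, so it suffices to treat one source with thresholds $(t,r)$, gap $g$ and rate $H$. Let $q\ge2L$ be a power of two.

We first give a symmetric code on $L'\le L$ encoders with thresholds $t<r'\le L'$. Take a polynomial over $\mathbb F_q$ of degree less than $r'$. Its $t$ lowest coefficients are uniform keys, and its other $r'-t$ coefficients are message symbols. Each encoder stores one evaluation, at distinct points. Any $r'$ evaluations determine the message, and any $t$ are uniform whatever the message is.

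In the quantum case, assume $r'+t\ge L'$. Evaluate the polynomial at $r'+t$ points and take the uniform superposition over the keys. This is the $[[r'+t,\,r'-t,\,t+1]]_q$ polynomial code \cite{CGL,Ogawa}. Keep $L'$ of its qudits and discard the others. Any $r'$ qudits recover the input, and any $t$ are decoupled from it.

Now take a tuple in $\cR(L,g,H)$, sorted so that $R_1\le\dots\le R_L$, and put $R_0=0$. For $k=0,\dots,g-1$, use the symmetric code with $r'=r-k$ on encoders $k+1,\dots,L$, at rate $R_{k+1}-R_k$ per encoder. In the quantum case, $r'+t\ge L-k$ holds because $r+t\ge L$. Any $r$ encoders include at least $r-k$ encoders of layer $k$, so they decode every layer. Any $t$ encoders learn nothing. Encoder $i$ uses rate $R_{\min\{i,g\}}\le R_i$, and the total message rate is
\[
\sum_{k=0}^{g-1}(g-k)(R_{k+1}-R_k)=R_1+\dots+R_g\ge H .
\]
Rounding each layer up to whole symbols costs $O(1)$ bits or qubits per block. \hfill$\square$

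\section{Proof of Corollary~\ref{cor:channel}}\label{app:channel}
The quantum capacity of the erasure channel is $1-2p$ for $p\le1/2$ \cite{BDS}. Dividing the channel uses among the sources therefore achieves the stated region.

For the converse, regard the $L$ input qubits as encoders, so that $c_i\le2$, and put $n_j=\lfloor LQ_j\rfloor$. Fix $0<\gamma<p_1$, and set $r_j=\lceil(1-p_j+\gamma)L\rceil$ and $t_j=L-r_j$. Let $\sigma$ be uniform, and let $B$ be the set of unerased positions when the erasure probability is $p_j$.

Averaging \eqref{eq:fano} over $B$ gives $\E\, I(x_j;B)\ge2n_j-o(L)$. Given its size, $B$ is uniform. Also, $\E\, I(x_j;\Sigma_k)$ is nondecreasing in $k$ and at most $2n_j$. Hence
\[
\E\, I(x_j;\Sigma_{r_j})\ge\E\, I(x_j;B)-2n_j\Pr\{|B|>r_j\}\ge2n_j-o(L).
\]
So $m_j=2n_j-o(L)$ and $e_j=o(L)$. The complement of $\Sigma_{t_j}$ is a uniform set of size $r_j$, so \eqref{eq:noclone} gives $\ell_j=o(L)$. Letting $L\to\infty$ in \eqref{eq:sum} yields $\sum_jQ_j/(1-2p_j+2\gamma)\le1$. Finally, let $\gamma\to0$. \hfill$\square$

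\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Let $q>L$ be a power of two. We describe one block, with $X_1,X_3\in\mathbb F_q$ and $X_2\in\mathbb F_q^{w-2}$, and repeat it independently. Call encoders $1,\dots,w$ \emph{primary}, and call the other $L-w$ encoders \emph{helpers}. Put
\[
\theta_1=t_1,\qquad\theta_2=t_2-1,\qquad\theta_3=t_3 .
\]
Let $Z_j$ be an independent uniform key of the same length as $X_j$, except that $Z_j=0$ if $\theta_j=0$.

\emph{Encoding.} The primary encoders store the values, at $w$ distinct points, of
\[
p(y)=(X_3+Z_3)+\sum_{k=1}^{w-2}(X_{2,k}+Z_{2,k})\,y^k+(X_1+Z_1)\,y^{w-1}.
\]
The helpers store Shamir shares \cite{Shamir} of each $X_j$ with threshold $t_j+1$, and of each $Z_j$ with threshold $\theta_j$. All these sharings use independent randomness. A sharing is omitted if its threshold is zero or exceeds the number of helpers. Any number of shares below the threshold are uniform and independent of the shared value.

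Consider a set of $a$ primary encoders and $b$ helpers.

\emph{Reconstruction.} Let $a+b=r_j$. If $b>t_j$, the helpers recover $X_j$, so assume $b\le t_j$. Since $a\le w$, only two cases remain.
\begin{itemize}
\item $a=w$ and $b=\theta_j$. Then $p$ and $Z_j$ are known, and hence so is $X_j$.
\item $j=2$, $a=w-1$ and $b=t_2$. Since $t_2\ge t_1+1$, the helpers know $X_1$, $Z_1$ and $Z_2$. The leading coefficient and $w-1$ values determine $p$, and hence $X_2$.
\end{itemize}

\emph{Security.} Let $a+b=t_j$, and fix the values of all the sources. We show that the distribution of the observed outputs does not depend on the value of $X_j$. Since $b\le t_j$, this is true for the helpers, which settles the case $a=0$. Otherwise there are two cases.
\begin{itemize}
\item $b<\theta_j$. Then $X_j+Z_j$ is uniform, and is independent of the observed helpers and of the other coefficients of $p$.
\item $b\ge\theta_j$. This forces $j=2$, $a=1$ and $b=t_2-1<\theta_3$. Then $Z_3$ is uniform and independent of the observed helpers and of $Z_1,Z_2$. It masks the single observed value of $p$.
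\end{itemize}

\emph{Rates.} The code has $R_1+\dots+R_w=w$. In a tuple of $\cR(L,g,H)$ with $g\le w$, the first $w$ entries sum to at least $wH/g$, by averaging over their subsets of size $g$. So every tuple in $\Rsup$ satisfies
\[
R_1+\dots+R_w\ge1+\frac{w(w-2)}{w-1}+1=w+\frac{w-2}{w-1}>w .
\]
The rate tuple of the code therefore lies outside $\Rsup$. \hfill$\square$

\end{document}
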